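\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Near optimal controls for partially observed linear quadratic problems:
a corrected theorem with a short proof}
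\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the partially observed linear quadratic problem of Sun, Wen, Xiong and Xu, in which the control enters the diffusion and the observation drift is linear in the state. Their main theorem asserts that the optimal controls under a large almost sure energy bound are near optimal and satisfy an optimality system. We show that the theorem is false as stated, and give a short proof of a corrected version under the same assumptions: bounded deterministic coefficients, nonnegative state weights and a uniformly positive control weight. The near optimality assertion holds whenever those optimal controls exist. For every $\ep>0$ there is always an $\ep$-optimal control of bounded energy that satisfies the system, with an $L^1$ error of at most $\ep$ in the formula for the control. An example with a measurable control weight shows that this error cannot be removed. A second example, with piecewise constant coefficients, shows that optimal controls need not exist.

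\medskip
\noindent{\bf Keywords:} partial observation, linear quadratic control, near optimal control, weak formulation, maximum principle.

\section{Introduction}

Stochastic linear quadratic (LQ) control with an observed state is solved by a Riccati equation; see Yong and Zhou \cite[Chapter 6]{YZ}. When only a noisy signal $Y$ is observed, the control has to be adapted to $Y$, while $Y$ itself depends on the control. Because of this circular dependence, a perturbation of an admissible control need not be admissible.

Several methods deal with this difficulty. The separation principle of Wonham \cite{Wonham} and the orthogonal decomposition of Sun and Xiong \cite{SX} apply when the diffusion is not controlled. The Girsanov transformation makes $Y$ a Brownian motion and so fixes its filtration. For bounded observation drifts it leads to the maximum principles of Li and Tang \cite{LT} and Tang \cite{Tang}. Necessary conditions for near optimal controls carry an error term and are usually derived from Ekeland's principle. See Zhou \cite{Zhou} for full observation, and Meng, Shi and Tang \cite{MST} for a bounded observation drift and a compact control set.

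Sun, Wen, Xiong and Xu \cite{SWXX} treat an LQ problem with both a controlled diffusion and an unbounded observation drift. They impose the energy bound $\int_0^T|u|^2dt\le c^2$ and let $c\to\infty$ through the integers. Their main result, \cite[Theorem 4.9]{SWXX}, takes an optimal control of the restricted problem, whose existence is the subject of \cite[Theorem 4.2]{SWXX}, and makes two assertions about it:
\begin{itemize}
\item[(I)] for large $c$, it is $\ep$-optimal for the unrestricted problem;
\item[(II)] it is given by an explicit formula, \eqref{exact} below, in terms of a forward-backward system.
\end{itemize}

This theorem cannot be proved as stated. Theorem \ref{thm:counter} gives data, satisfying the assumptions of \cite{SWXX}, for which no $\ep$-optimal control satisfies (II) once $\ep$ is small, whatever the value of $c$. It also gives data for which the restricted problem has no optimal control for any large $c$.

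Under the same assumptions and with the same admissible controls, we prove the following instead. Assertion (I) holds for every optimal control of the restricted problem, and for approximate minimizers as well. For every large $c$ there is an $\ep$-optimal control that satisfies (II) up to an error of at most $\ep$ in $L^1$ (Theorem \ref{thm:main}). When the restricted problem does have an optimal control, that control satisfies (II) exactly after a nonnegative multiplier is added to the control weight (Theorem \ref{thm:smp}).

The proof has two main steps. First, we differentiate the product of the Girsanov density and the cost twice along a line of controls. The result is the density times a polynomial in quantities whose moments are bounded under the perturbed measure. This is the likelihood ratio method (see Glynn \cite{Glynn}), and it needs no moment of the density beyond the first. Second, the error in (II) is bounded by the slope of the restricted value as a function of $c$. That function is monotone and bounded, so its slope is small for most $c$. This is the monotonicity trick of Struwe \cite{Struwe}. We do not need the conditional Novikov argument, the Fernique estimate, the compactness argument, the variational equation for the density, or the $L^\gamma$ theory of backward equations used in \cite{SWXX}. We keep from that paper the energy restriction and the truncation of controls, and we prove what we need about both. Only textbook results are used without proof.

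Section \ref{sec:form} states the problem, and Section \ref{sec:circ} transfers it to a fixed filtration. Section \ref{sec:smp} proves the maximum principle and the main theorem, and then gives the counterexamples. Section \ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

Let $W$ and $\tW$ be independent Brownian motions in $\RR$ and $\RR^d$. Fix $T>0$ and $x\in\RR^n$. The state and the observation satisfy
\begin{align}
dX&=(AX+Bu)\,dt+Cu\,dW, & X(0)&=x,\label{state}\\
dY&=HX\,dt+d\tW, & Y(0)&=0,\label{obs}
\end{align}
on $[0,T]$. The cost is $J(u)=\E F^u$, where
\[
F^u=\int_0^T\big(\ip{GX}{X}+\ip{Ru}{u}\big)dt+\ip{G_1X(T)}{X(T)}.
\]
The following assumptions, those of \cite{SWXX}, are in force throughout.
\begin{itemize}
\item[\bf(A1)] The functions $A,B,C,H$ on $[0,T]$ are deterministic, measurable and bounded, with values in $\RR^{n\times n}$, $\RR^{n\times d}$, $\RR^{n\times d}$, $\RR^{d\times n}$.
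\item[\bf(A2)] The functions $G,R$ are deterministic, measurable, bounded and symmetric, with $G\ge0$ and $R\ge\delta I_d$ for some $\delta>0$. The matrix $G_1$ is symmetric and $G_1\ge0$.
\end{itemize}

\begin{definition}\label{def:adm}
An \emph{admissible control} consists of a probability space $(\Omega,\cF,\PP)$, Brownian motions $W,\tW$ as above with augmented natural filtration $\FF$, and an $\FF$-progressive $\RR^d$-valued process $u$ with $\E\int_0^T|u|^2dt<\infty$. The process $u$ is required to be adapted to the usual augmentation $\FF^Y$ of the filtration generated by the solution $Y$ of \eqref{state}--\eqref{obs}.
\end{definition}

This is the weak formulation of \cite[Definition 2.1]{SWXX}. We write $\cU$ for the class of admissible controls and put $V_*=\inf_{\cU}J$.

\medskip
\noindent{\bf Problem (SLQ).} Given $\ep>0$, find $u\in\cU$ with $J(u)\le V_*+\ep$. Such a control is called \emph{$\ep$-optimal}.
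\medskip

We identify controls that agree $dt\otimes d\PP$-a.e., and identities involving controls are understood in this sense. An admissible control then has the form $u(t)=\varphi(t,Y)$, where $\varphi$ is a predictable functional on $C([0,T];\RR^d)$.

We use one estimate repeatedly. On any filtered space on which $W$ is a Brownian motion and $u$ is progressive, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give
\begin{equation}\label{moment}
\E\sup_{t\le T}|X(t)|^\ell\le K_\ell\Big(|x|^\ell+\E\Big(\int_0^T|u|^2dt\Big)^{\ell/2}\Big),\qquad \ell\ge2.
\end{equation}
The constant $K_\ell$ depends only on $\ell,T,A,B,C$. In particular, it does not depend on the probability measure.

\section{Breaking the circular dependence}\label{sec:circ}

We call $\int_0^T|u|^2dt$ the \emph{energy} of $u$. For $c>0$, let $\cU_c$ be the class of admissible controls whose energy is at most $c^2$ a.s., and put
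\[
V(c)=\inf_{\cU_c}J.
\]
(The number $c$ is called $K_c$ in \cite{SWXX}.) We write $L_c$ for finite constants that depend only on $c$ and the data.

The first lemma is the classical non-explosion argument for exponentials with linear growth; compare Bene\v{s} \cite{Benes}. Xiong, Xu and Yang \cite[Proposition 2.3]{XXY} prove a nonlinear version by an entropy estimate.

\begin{lemma}\label{lem:mart}
Let $(W,\beta)$ be a $(1+d)$-dimensional Brownian motion on a filtered probability space. Let $u$ be progressive with energy at most $c^2$, and let $X$ solve \eqref{state}. Then
\[
\Lambda(t)=\exp\Big(\int_0^t\ip{HX}{d\beta}-\frac12\int_0^t|HX|^2ds\Big)
\]
is a martingale.
\end{lemma}

\begin{proof}
For $k>|x|$ let $\sigma_k=\inf\{t:|X(t)|\ge k\}\wedge T$. The integrand is bounded up to $\sigma_k$, so $\Lambda(\sigma_k)$ is the density of a probability $\PP_k$. By Girsanov's theorem, $W$ is still a Brownian motion under $\PP_k$. Hence \eqref{moment} gives $\PP_k(\sigma_k<T)\le L_c/k^2$, and
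\[
\E\Lambda(T)\ge\E\big[\Lambda(\sigma_k)\one_{\{\sigma_k=T\}}\big]=\PP_k(\sigma_k=T)\longrightarrow1.
\]
So the supermartingale $\Lambda$ has constant mean.
\end{proof}

A \emph{reference space} is a probability space $(\Omega,\cF,\QQ)$ with a $(1+d)$-dimensional Brownian motion $(W,Y)$ and its augmented natural filtration $\FF$. On it, let $\cA_c$ be the convex set of $\FF^Y$-predictable processes with energy at most $c^2$. For $u\in\cA_c$, solve
\begin{equation}\label{forward}
\left\{\begin{aligned}
dX&=(AX+Bu)\,dt+Cu\,dW, & X(0)&=x,\\
dZ&=Z\ip{HX}{dY}, & Z(0)&=1.
\end{aligned}\right.
\end{equation}
By Lemma \ref{lem:mart}, $d\PP^u=Z(T)\,d\QQ$ defines a probability. Under it, $W$ and $\tW^u=Y-\int_0^\cdot HX\,dt$ are independent $\FF$-Brownian motions. We set
\[
J(u)=\E^uF^u=\E^\QQ[Z(T)F^u].
\]
If $u=\varphi(\cdot,Y)$, this number depends only on $\varphi$, and not on the reference space.

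Definition \ref{def:adm} also asks that $(W,\tW^u)$ generate $\FF$. We meet this requirement by the usual approximation with delayed step controls.

\begin{proposition}\label{prop:ref}
Every control in $\cU_c$ has the form $(\Omega,\cF,\PP^u,W,\tW^u,u)$ for some reference space and some $u\in\cA_c$. On every reference space,
\begin{equation}\label{sameinf}
\inf_{\cA_c}J=V(c).
\end{equation}
\end{proposition}

\begin{proof}
Given $u\in\cU_c$, apply Lemma \ref{lem:mart} with $\beta=-\tW$ and put $d\QQ=\Lambda(T)\,d\PP$. Then $(W,Y)$ is a $\QQ$-Brownian motion and $Z=1/\Lambda$. The pair $(W,Y)$ generates $\FF$, since $u$, then $X$, and then $\tW$ are adapted to it. This proves the first statement and the inequality $\le$ in \eqref{sameinf}.

Conversely, let $u\in\cA_c$ and divide $[0,T]$ into $k$ equal intervals. Let $u_k$ be zero on the first interval, and on each later one let it be the average of $u$ over the preceding interval. By Jensen's inequality, $u_k\in\cA_c$. Reading \eqref{state}--\eqref{obs} one interval at a time shows that $Y$ is adapted to $(W,\tW^{u_k})$. So $u_k$, with the measure $\PP^{u_k}$, belongs to $\cU_c$.

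It remains to show that $J(u_k)\to J(u)$. We have $u_k\to u$ in $L^2(0,T)$ a.s., and hence in $L^2(dt\otimes d\QQ)$. By \eqref{moment} and linearity, $F^{u_k}\to F^u$ and $Z_k(T)\to Z(T)$ in probability. The densities all have mean one, so they converge in $L^1(\QQ)$ by Scheff\'e's lemma. Thus $\E^{u_k}[F^{u_k}\wedge M]\to\E^u[F^u\wedge M]$ for each $M>0$. For every $w\in\cA_c$, truncation at $M$ changes the cost by at most $\E^w[(F^w)^2]/M\le L_c/M$. Letting $M\to\infty$ finishes the proof.
\end{proof}

From now on, each $u\in\cU_c$ is regarded as a process on its reference space. There it can be perturbed by any element of $\cA_1$. The symbols $\PP,\E,\tW$ always refer to the unperturbed control.

\medskip
\noindent{\bf Problem (O).} Given $c>0$, minimize $J$ over $\cU_c$.

\section{Stochastic maximum principle}\label{sec:smp}

We first expand the cost and express its derivative through the adjoint processes. We then let $c$ vary to obtain the main theorem. The counterexamples in the last subsection are not used in its proof.

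\subsection{Variation of the cost}

Let $u\in\cU_c$ and $v\in\cA_1$. Let $\xi$ solve \eqref{state} with control $v$ and initial value $0$, and put
\[
\dot F=2\int_0^T\big(\ip{GX}{\xi}+\ip{Ru}{v}\big)dt+2\ip{G_1X(T)}{\xi(T)},
\qquad S=\int_0^T\ip{H\xi}{d\tW}.
\]

\begin{lemma}\label{lem:taylor}
For $0\le\theta\le1$,
\[
\big|J(u+\theta v)-J(u)-\theta\,\E[\dot F+F^uS]\big|\le L_c\theta^2.
\]
\end{lemma}

\begin{proof}
Use the subscript $\theta$ for the objects attached to $u+\theta v\in\cA_{c+1}$, and write $Z_\theta$ for the terminal density. The state is $X+\theta\xi$. So $F_\theta$ and $\log Z_\theta$ are quadratic polynomials in $\theta$ with random coefficients, and
\[
(\log Z_\theta)'=\int_0^T\ip{H\xi}{d\tW_\theta}=:S_\theta,\qquad
S_\theta'=-\int_0^T|H\xi|^2dt.
\]
Therefore $(Z_\theta F_\theta)'=Z_\theta(F_\theta'+F_\theta S_\theta)$, and
\[
\E^\QQ\big|(Z_\theta F_\theta)''\big|
=\E^{u+\theta v}\big|F_\theta''+2F_\theta'S_\theta+F_\theta(S_\theta^2+S_\theta')\big|.
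\]
Under $\PP^{u+\theta v}$ the pair $(W,\tW_\theta)$ is a Brownian motion. By \eqref{moment}, applied to $X$ and $\xi$, and by the BDG inequality, each factor on the right has moments of every order bounded in terms of $c$ and the data. So the right side is at most $L_c$ for all $\theta\in[0,1]$. Apply Taylor's formula with integral remainder to $Z_\theta F_\theta$ and take $\QQ$-expectations, using Fubini's theorem.
\end{proof}

\subsection{Maximum principle for Problem (O)}

For $u\in\cU_c$, the adjoint equations of \cite{SWXX} are, with $q_2$ written as a column,
\begin{equation}\label{backward}
\left\{\begin{aligned}
dP&=-\big(2ZGX+A^\top P+ZH^\top q_2\big)dt+Q_1\,dW+Q_2\,dY,\\
dp&=-\big(\ip{GX}{X}+\ip{Ru}{u}+\ip{q_2}{HX}\big)dt+q_1\,dW+\ip{q_2}{dY},\\
P(T)&=2Z(T)G_1X(T),\qquad p(T)=\ip{G_1X(T)}{X(T)}.
\end{aligned}\right.
\end{equation}
We solve them under $\PP$, where two uses of the $L^2$ martingale representation theorem suffice. Since $F^u\in L^2(\PP)$, there are square integrable $q_1,q_2$ with
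\begin{equation}\label{rep}
F^u=\E F^u+\int_0^Tq_1\,dW+\int_0^T\ip{q_2}{d\tW}.
\end{equation}
As $d\tW=dY-HX\,dt$, the process $p(t)=\E[F^u|\cF_t]-\int_0^t(\ip{GX}{X}+\ip{Ru}{u})ds$ solves the second equation. Next, let $\Psi'=A\Psi$ with $\Psi(0)=I_n$, and define $\pi$ by
\begin{equation}\label{pi}
\Psi(t)^\top\pi(t)=\E\Big[2\Psi(T)^\top G_1X(T)+\int_t^T\Psi^\top(2GX+H^\top q_2)\,ds\,\Big|\,\cF_t\Big].
\end{equation}
Then $\E\sup_t|\pi(t)|^2<\infty$, and there are square integrable $\kappa_1,\kappa_2$ with
\[
d\pi=-(2GX+A^\top\pi+H^\top q_2)\,dt+\kappa_1\,dW+\kappa_2\,d\tW,\qquad \pi(T)=2G_1X(T).
\]
By the product rule, the first equation of \eqref{backward} is solved by
\[
P=Z\pi,\qquad Q_1=Z\kappa_1,\qquad Q_2=Z\big(\kappa_2+\pi(HX)^\top\big).
\]

\begin{remark}\label{rem:same}
These are the adjoint processes of \cite[Lemma 4.6]{SWXX}. There too, $(p,q_1,q_2)$ is constructed as the square integrable solution under $\PP$. The triple $(P,Q_1,Q_2)$ is taken there in a class in which the stochastic integrals are $\QQ$-martingales. For any such solution, $P/Z$ is given by \eqref{pi}, by conditioning and Bayes' formula.
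\end{remark}

Taking $\FF^Y$-predictable versions, define
\begin{align*}
\Phi_u(t)&=-\frac12\Big(\E^\QQ[Z(t)|\cF^Y_t]\,R(t)\Big)^{-1}
\E^\QQ\big[B(t)^\top P(t)+C(t)^\top Q_1(t)\,\big|\,\cF^Y_t\big]\\
&=-\frac12R(t)^{-1}\,\E\big[B(t)^\top\pi(t)+C(t)^\top\kappa_1(t)\,\big|\,\cF^Y_t\big].
\end{align*}
The two expressions agree by Bayes' formula. Let $\tau=\inf\{t:\int_0^t|u|^2ds=c^2\}\wedge T$. The formula asserted in \cite[Theorems 4.7 and 4.9]{SWXX} is
\begin{equation}\label{exact}
u(t)=\Phi_u(t)\quad\text{for }t<\tau,\qquad u(t)=0\quad\text{for }t\ge\tau.
\end{equation}
Its second half holds for every $u\in\cU_c$, because the energy is at most $c^2$. To study the first half, we introduce the \emph{residual}
\[
r=u-\Phi_u .
\]

\begin{lemma}\label{lem:grad}
For $u\in\cU_c$ and $v\in\cA_1$, we have $\E[\dot F+F^uS]=2\,\E\int_0^T\ip{Rr}{v}dt$.
\end{lemma}

\begin{proof}
By \eqref{rep} and the It\^o isometry, $\E[F^uS]=\E\int_0^T\ip{H^\top q_2}{\xi}dt$. The product rule for $\ip{\pi}{\xi}$ gives
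\[
2\,\E\ip{G_1X(T)}{\xi(T)}=\E\int_0^T\Big(\ip{B^\top\pi+C^\top\kappa_1}{v}-\ip{2GX+H^\top q_2}{\xi}\Big)dt.
\]
The stochastic integrals have mean zero because $\sup|\pi|$, $\sup|\xi|$, $\kappa_1$, $\kappa_2$ and $v$ are square integrable. Hence
\[
\E[\dot F+F^uS]=\E\int_0^T\ip{2Ru+B^\top\pi+C^\top\kappa_1}{v}dt.
\]
Now condition the integrand on $\cF^Y_t$.
\end{proof}

Part (a) of the next theorem is all that the main theorem needs. Part (b) is the exact condition satisfied by an optimal control.

\begin{theorem}\label{thm:smp}
Assume {\rm(A1)} and {\rm(A2)}, and let $u\in\cU_c$.
\begin{itemize}
\item[\rm(a)] For $0<\theta\le1$,
\begin{equation}\label{key}
\frac{2\delta}{\sqrt T}\,\E\int_0^T|r|\,dt\le\frac{J(u)-V(c+\theta)}{\theta}+L_c\theta .
\end{equation}
\item[\rm(b)] If $u$ is optimal for Problem {\rm(O)}, there is an $\FF^Y$-predictable scalar process $\lambda\ge0$ with
\[
u=(R+\lambda I_d)^{-1}R\,\Phi_u .
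\]
If in addition $V(c')=V(c)$ for some $c'>c$, then $r=0$ and \eqref{exact} holds.
\end{itemize}
\end{theorem}

\begin{proof}
We use the convention $0/0=0$.

(a) The process $v=-T^{-1/2}r/|r|$ belongs to $\cA_1$. By \eqref{sameinf} and Lemmas \ref{lem:taylor} and \ref{lem:grad},
\[
V(c+\theta)\le J(u+\theta v)\le J(u)-\frac{2\delta\theta}{\sqrt T}\,\E\int_0^T|r|\,dt+L_c\theta^2.
\]

(b) Put $g=Rr$. By \eqref{sameinf}, $u$ minimizes $J$ on the convex set $\cA_c$. The same two lemmas, with $v=(w-u)/(2c)$, give
\[
\E\int_0^T\ip{g}{w-u}dt\ge0\qquad\text{for all }w\in\cA_c.
\]
The choice $w=-|u|g/|g|$ forces $\ip{g}{u}=-|g||u|$. So on $\{u\ne0\}$ we have $g=-\lambda u$ with $\lambda=|g|/|u|$. Next take
\[
w=\sqrt{1-\theta^2}\,u-\theta cT^{-1/2}\one_{\{u=0\}}\,g/|g|\in\cA_c,
\]
divide by $\theta$ and let $\theta\downarrow0$. This gives $g=0$ on $\{u=0\}$, where we set $\lambda=0$. Thus $R(u-\Phi_u)=-\lambda u$, as claimed. For the last statement, let $\theta\downarrow0$ in \eqref{key}.
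\end{proof}

\subsection{Near optimal controls for Problem (SLQ)}

The next lemma uses the truncation of \cite[Section 4.3]{SWXX}. For the adaptedness argument, compare \cite[Lemma 2.4]{XXY}.

\begin{lemma}\label{lem:trunc}
$V(c)$ decreases to $V_*$ as $c\to\infty$.
\end{lemma}

\begin{proof}
Clearly $V$ is nonincreasing and $V\ge V_*$. Let $\bar u=\varphi(\cdot,\bar Y)\in\cU$, and put
\[
\varphi_c(t,y)=\varphi(t,y)\one_{\{\int_0^t|\varphi(s,y)|^2ds<c^2\}},\qquad u_c=\varphi_c(\cdot,\bar Y).
\]
Let $Y_c$ be the observation produced by $u_c$ with the same Brownian motions. Then $Y_c=\bar Y$ until the energy of $\bar u$ reaches $c^2$. So $\varphi_c(\cdot,Y_c)$ and $\varphi_c(\cdot,\bar Y)$ agree until that time, and both vanish afterwards. Hence $u_c=\varphi_c(\cdot,Y_c)$, and $u_c\in\cU_c$. As $c\to\infty$, we have $u_c\to\bar u$ in $L^2(dt\otimes d\PP)$, so $J(u_c)\to J(\bar u)$ by \eqref{moment}. Thus $\lim V(c)\le J(\bar u)$.
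\end{proof}

We can now prove the corrected form of \cite[Theorem 4.9]{SWXX}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\ep>0$.
\begin{itemize}
\item[\rm(a)] For all sufficiently large $c$, every $u\in\cU_c$ with $J(u)\le V(c)+\ep/2$ is $\ep$-optimal for Problem {\rm(SLQ)}. This includes every optimal control of Problem {\rm(O)}.
\item[\rm(b)] For every $c>0$ outside a set of finite Lebesgue measure, there is $\eta>0$ with the following property. Every $u\in\cU_c$ with $J(u)\le V(c)+\eta$ is $\ep$-optimal and satisfies \eqref{forward} and \eqref{backward} together with
\begin{equation}\label{approx}
u(t)=\begin{cases}\Phi_u(t)+r(t),&t<\tau,\\ 0,&t\ge\tau,\end{cases}
\qquad\quad \E\int_0^T|r|\,dt\le\ep .
\end{equation}
\item[\rm(c)] For all sufficiently large $c$, in particular for all large integers, $\cU_c$ contains an $\ep$-optimal control satisfying \eqref{forward}, \eqref{backward} and \eqref{approx}.
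\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:trunc}, there is $c_0$ such that $V(c)\le V_*+\ep/2$ for $c\ge c_0$. This proves (a).

The function $V$ is nonincreasing with values in $[0,J(0)]$. So it is differentiable a.e., and $\int_0^\infty|V'|\,dc\le J(0)$. Put $a=\delta\ep/\sqrt T$. Outside a set of measure at most $c_0+J(0)/a$, we have $c\ge c_0$ and $|V'(c)|<a$. For such $c$, choose $\theta\in(0,1]$ with
\[
\frac{V(c)-V(c+\theta)}{\theta}+L_c\theta\le a,
\]
and let $\eta=\min(\ep/2,a\theta)$. If $J(u)\le V(c)+\eta$, then $u$ is $\ep$-optimal by (a), and the right side of \eqref{key} is at most $2a$. This proves (b).

For (c), fix one $c_1$ as in (b). A control as in (b) exists by the definition of $V(c_1)$. It belongs to $\cU_c$ for every $c\ge c_1$, and its residual does not depend on $c$.
\end{proof}

\subsection{Why the correction is needed}

Two steps in \cite{SWXX} fail. The proof of Theorem 4.2 there applies Skorokhod's theorem to controls viewed as random variables on $[0,T]\times\Omega$. This preserves neither the time variable nor adaptedness. The derivation of \eqref{exact} uses arbitrary perturbations before $\tau$, and these can violate the energy bound on $[0,T]$.

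The second problem is already visible in a deterministic case. Take $n=d=T=1$, $A=C=G=H=0$, $B=R=G_1=1$ and $x>2c$. The optimal control of Problem (O) is $u\equiv-c$, with $\tau=1$, whereas $\Phi_u\equiv-(x-c)$. In this case a larger $c$ restores the formula. In general no choice of $c$ does.

\begin{theorem}\label{thm:counter}
There are data satisfying {\rm(A1)} and {\rm(A2)} of each of the following two kinds.
\begin{itemize}
\item[\rm(a)] Here $n=2$ and $d=1$, and the coefficients other than $R$ are piecewise constant. There is $\ep_0>0$ such that, for every $c>0$, every $u\in\cU_c$ satisfying \eqref{exact} has $J(u)\ge V_*+\ep_0$.
\item[\rm(b)] Here $n=3$ and $d=1$, and all coefficients are piecewise constant. The infimum $V_*$ is not attained, and Problem {\rm(O)} has no optimal control for any sufficiently large $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T=5$, $\chi_j=\one_{[j-1,j)}$ and $\Delta_jf=f(j)-f(j-1)$. For a large number $N$, consider
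\begin{equation}\label{example}
\begin{aligned}
dX_1&=\chi_3u\,dt+\chi_1u\,dW, & X_1(0)&=1,\\
dX_2&=\chi_5u\,dt+N\chi_3u\,dW, & X_2(0)&=0,\\
dY&=(N\chi_2X_1+\chi_4X_2)\,dt+d\tW,\qquad & F^u&=\int_0^5Ru^2dt+|X(5)|^2,
\end{aligned}
\end{equation}
where for now $R$ is any measurable function with $N^{-3}\le R\le2N^{-3}$.

The idea is as follows. Moving $X_1$ during $[2,3]$ disturbs $X_2$, and about one unit of cost remains after that disturbance is observed and corrected. So the cost of a position $X_1(1)=z$ is about $\min(z^2,1)$. Starting from $z=1$, it pays to inject noise during $[0,1]$. Steps 1 and 2 make this precise.

\medskip
\emph{Step 1: a control that injects noise.}
Let $u=1$ on $[0,1)$, so that $\zeta=X_1(1)=1+W(1)$. Put
\[
\hat\zeta=\Delta_2Y/N=\zeta+\Delta_2\tW/N,\qquad E=\{|\hat\zeta|>1\}.
\]
Let $u=-\hat\zeta\one_E$ on $[2,3)$, let $u=-\one_E\Delta_4Y$ on $[4,5)$, and let $u=0$ at all remaining times. This control is admissible. Since $X_2(3)=-N\hat\zeta\one_E\Delta_3W$ and $\Delta_4Y=X_2(3)+\Delta_4\tW$, its expected energy is $O(N^2)$, and
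\[
X_1(5)=\zeta-\hat\zeta\one_E,\qquad X_2(5)=-\one_E\Delta_4\tW .
\]
As $N\to\infty$, its cost therefore tends to $\E\min(\zeta^2,1)<1$, uniformly in the choice of $R$.

\medskip
\emph{Step 2: controls that vanish on $[0,1]$.}
For such an admissible control, $Y-\tW$ is deterministic on $[0,3]$, so $\cF^Y_3$ is independent of $W$. The variables
\[
a=\int_2^3u\,dt,\qquad s=N^2\int_2^3u^2dt\ge N^2a^2
\]
are $\cF^Y_3$-measurable, and $X_1(5)=1+a$. Given $\cF^Y_3$, the variable $X_2(3)$ is centered Gaussian with variance $s$. The later observations consist of this variable seen in unit white noise for one unit of time, followed by independent noise. Its conditional variance given $\cF^Y_5$ is therefore $s/(1+s)$. Since $X_2(5)-X_2(3)$ is $\cF^Y_5$-measurable,
\[
J(u)\ge\E\Big[(1+a)^2+\frac{N^2a^2}{1+N^2a^2}\Big]
\ge m_N:=\min\Big\{(1-N^{-1/2})^2,\frac{N}{N+1}\Big\}.
\]
For the last inequality, distinguish $|a|\le N^{-1/2}$ from $|a|>N^{-1/2}$. As $m_N\to1$, Step 1 allows us to fix $N$ such that
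\begin{equation}\label{gap}
J(u)\ge m_N>V_*\qquad\text{whenever }u\in\cU\text{ vanishes on }[0,1].
\end{equation}

\medskip
\emph{Step 3: the residual on $[0,1]$.}
We claim that for every $u\in\cU_c$ there is a square integrable $(\PP,\FF^Y)$-martingale $\gamma$ with
\begin{equation}\label{resid}
2Rr=(2R+\gamma)u\qquad\text{on }[0,1].
\end{equation}
Let $v\in\cA_1$ vanish after time $1$. Put $\zeta=X_1(1)=1+\int_0^1u\,dW$ and $M=\int_0^1v\,dW$. Work under $\QQ$, and condition on $Y$ and on the increments of $W$ after time $1$. Then $(\zeta,M)$ is Gaussian, $M$ is centered, and their covariance is $\int_0^1uv\,dt$. Moreover $Z(5)F^u=f(\zeta)$, where
\[
f(z)=b_1\exp\big(Nz\Delta_2Y-N^2z^2/2\big)\big((z+b_2)^2+b_3\big)
\]
and $b_1,b_2,b_3$ are fixed by the conditioning. The function $f$ has bounded derivatives. Since $\Delta_2Y-N\zeta=\Delta_2\tW$, we find
\begin{align*}
f'(\zeta)&=Z(5)\big(2X_1(5)+NF^u\Delta_2\tW\big),\\
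f''(\zeta)&=Z(5)\Gamma,\qquad
\Gamma:=2+4NX_1(5)\Delta_2\tW+N^2F^u\big((\Delta_2\tW)^2-1\big).
\end{align*}
By \eqref{moment}, $M$ and the two factors multiplying $Z(5)$ have all moments under $\PP$. Gaussian integration by parts gives $\E^\QQ[f'(\zeta)M]=\E^\QQ[f''(\zeta)\int_0^1uv\,dt]$. As $\xi=(M,0)^\top$ on $[1,5]$, it follows that
\[
\E[\dot F+F^uS]=2\,\E\int_0^1Ruv\,dt+\E^\QQ[f'(\zeta)M]=\E\int_0^1(2R+\Gamma)uv\,dt.
\]
Comparison with Lemma \ref{lem:grad} proves \eqref{resid}, with $\gamma(t)=\E[\Gamma|\cF^Y_t]$.

\medskip
\emph{Step 4: proof of} (a).
We choose $R$ too rough to agree with a martingale on a set of positive measure:
\[
R=N^{-3}(1+\rho),\qquad \rho(t)=\sum_{j\ge1}2^{-j}\big(\lfloor8^jt\rfloor\bmod2\big).
\]
Let $h=8^{-k}$. A shift of $t$ by $h$ changes the $k$th term by $\pm2^{-k}$ and leaves the later terms unchanged. So $2^k(\rho(t+h)-\rho(t))$ is an odd integer, and $|R(t+h)-R(t)|\ge N^{-3}2^{-k}$.

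Suppose that $u\in\cU_c$ satisfies \eqref{exact}. Then $r=0$ wherever $u\neq0$. By \eqref{resid}, $\gamma=-2R$ a.e.\ on
\[
D=\{(t,\omega)\in[0,1]\times\Omega:u(t,\omega)\ne0\}.
\]
Let $D_h=\{(t,\omega)\in D:(t+h,\omega)\in D\}$, and write $|\cdot|$ for the measure $dt\otimes d\PP$. Then
\[
4N^{-6}4^{-k}|D_h|\le\int_0^1\E|\gamma(t+h)-\gamma(t)|^2dt
=\int_0^1\big(\E\gamma(t+h)^2-\E\gamma(t)^2\big)dt\le8^{-k}\,\E\Gamma^2 .
\]
Thus $|D_h|\to0$ as $k\to\infty$. But $|D_h|\to|D|$, by continuity of translations in $L^1$. Hence $u$ vanishes on $[0,1]$, and \eqref{gap} proves (a) with $\ep_0=m_N-V_*$.

\medskip
\emph{Step 5: proof of} (b).
This is a chattering argument. Take $R=N^{-3}$. Add to \eqref{example} a third coordinate with $dX_3=\chi_1u\,dt$ and $X_3(0)=0$, and use the cost
\[
\widehat J(u)=J(u)+\E\int_0^5X_3^2\,dt .
\]
The admissible controls are unchanged. Let $s_k(t)=(-1)^{\lfloor kt\rfloor}$ on $[0,1)$ and $s_k=1$ afterwards. Given an admissible control, replace $u$ by $s_ku$ and $W$ by the Brownian motion $\int_0^\cdot s_k\,dW$. This leaves $\FF$, $X_1$, $X_2$, $Y$ and the energy unchanged, so the new control is admissible. Its third coordinate is $\int_0^{t\wedge1}s_ku\,ds$. Since $s_k\to0$ weakly in $L^2(0,1)$, dominated convergence gives $\widehat J(s_ku)\to J(u)$.

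Consequently $\widehat J$ and $J$ have the same infimum over $\cU$, and over each $\cU_c$. A minimizer of $\widehat J$ over any of these classes must then have $X_3\equiv0$, so it vanishes on $[0,1]$. By \eqref{gap} its cost is at least $m_N$. This is impossible for $\cU$, since $V_*<m_N$. It is impossible for $\cU_c$ with $c$ large, since then $V(c)<m_N$ by Lemma \ref{lem:trunc}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under (A1) and (A2), the partially observed LQ problem has $\ep$-optimal controls of bounded energy that satisfy the optimality system of \cite{SWXX} up to an $L^1$ error of $\ep$. The proof rests on the moment bound \eqref{moment}, one Taylor expansion and the monotonicity of the restricted value. The statement departs from \cite[Theorem 4.9]{SWXX} by allowing approximate minimizers and a residual, and Theorem \ref{thm:counter} shows that both changes are necessary under these assumptions.

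We leave two questions open. One is whether the exceptional set in Theorem \ref{thm:main}(b) can be taken to be bounded. The other is whether, for smooth coefficients, some $\ep$-optimal control always satisfies \eqref{exact} exactly.

\end{document}
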